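\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\AM}{AM}
\DeclareMathOperator{\GM}{GM}

\title{\Large\bf Sharp thresholds for unbiased estimation in\\
Gamma, Beta and Dirichlet distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

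\begin{abstract}
\noindent
Consider $n$ independent observations from a Gamma, Beta or Dirichlet
distribution, all of whose parameters are unknown. Papadatos (2022) proved that
the Gamma shape has an unbiased estimator exactly when $n\ge4$, and one of finite
variance exactly when $n\ge6$; he left the Beta case open. For each parameter
$\theta_j$ of these families we find an explicit exponent $\kappa_j$ such that a
real power $\theta_j^s$ can be estimated without bias, with a finite moment of
order $p\ge1$, if and only if $sp<\kappa_j$. The exponent is $(n-1)/2$ for the
Gamma shape and $\sum_{l\ne j}\min\{n\theta_l,(n-1)/2\}$ for a Dirichlet
parameter. In particular, the Beta parameter $\alpha$ is never unbiasedly estimable
on the whole parameter space, and it is so on an open subset if and only if
$n\ge4$ and $\beta>1/n$ there. For the Gamma shape $\alpha$ and $n\ge6$ we show
that the minimum variance lies between $\alpha^2/(n-3)$ and $2\alpha^2/(n-5)$, and
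that both constants are best possible. Finally, we give closed-form estimators of
all the parameters that are exactly unbiased wherever an unbiased estimator exists.
\end{abstract}

{\footnotesize\noindent{\it MSC}: Primary 62F10; Secondary 62E15, 62F12.\\
{\it Key words and phrases}: UMVUE; Gamma, Beta and Dirichlet distributions;
fractional derivative; convex order; closed-form estimators.}

\section{Introduction}

Write $\cG(\alpha,\lambda)$ for the Gamma law with shape $\alpha>0$ and rate
$\lambda>0$. This law and the Beta law with parameters $\alpha,\beta>0$ have the
densities
\[
\frac{\lambda^\alpha}{\Gamma(\alpha)}x^{\alpha-1}e^{-\lambda x}\quad(x>0),
\qquad
\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)\Gamma(\beta)}
x^{\alpha-1}(1-x)^{\beta-1}\quad(0<x<1).
\]
For a Gamma sample of size $n$ with both parameters unknown, Papadatos (2022,
Theorem 2.1) showed that $\alpha$ has a uniformly minimum variance unbiased
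estimator (UMVUE) precisely when $n\ge4$, and that its variance is finite precisely
when $n\ge6$. He also treated $\lambda$, $1/\alpha$ and $1/\lambda$. His proof
splits the sufficient statistic into two independent parts and uses a series for the
density of one of them. He noted that the Beta family lacks this independence, and
that it was unknown whether its parameters have unbiased estimators.

Most related work concerns explicit substitutes for the maximum likelihood
estimator. Such estimators were given by Wiens {\it et al.}\ (2003) and Ye and Chen
(2017) for the Gamma law, by Tamae {\it et al.}\ (2020), Papadatos (2022) and Chen
and Xiao (2022) for the Beta law, and by Oikonomidis and Trevezas (2023, 2026) for
the Dirichlet and multivariate Gamma laws. Approximate bias corrections appear in
Louzada {\it et al.}\ (2019). The exact unbiasedness results for these estimators
concern reciprocals such as $1/\alpha$, $1/\lambda$ and $1/(\alpha+\beta)$; for
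reciprocals in one-parameter exponential families see Bhagwat and Marchand (2025).
We know of no earlier answer to the Beta question.

In Section \ref{sec.2} we extend Papadatos's theorem to every real power of every
parameter, to every moment of order $p\ge1$, and to the Beta, Dirichlet and
multivariate Gamma families (Theorem \ref{theo.main}). The conditions obtained are
necessary and sufficient, including the boundary cases. They answer the Beta question
(Corollary \ref{cor.beta}). In the original Gamma setting we also replace finiteness
of the variance by sharp upper and lower bounds (Theorem \ref{theo.risk}). In Section
\ref{sec.3} we remove the bias of the Ye--Chen-type estimators exactly, by an
elementary correction of order $1/n$. The corrected estimators have as many finite
moments as the UMVUE.

Our method does not need the density of the sufficient statistic. We show that
everything is decided by the probability that this statistic falls near the boundary
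of its support, and we construct estimators by conditioning on rays in the sample
space. On each ray we use the classical device of applying a differential operator
to the carrier of an exponential family; see Washio {\it et al.}\ (1956) and, for the
related integration by parts, Hudson (1978). The variance bounds adapt the
representation of the score of a sum as a conditional expectation, which goes back to
Stam (1959) and Blachman (1965).

\section{Unbiased estimation of the parameters of Gamma, Beta and Dirichlet
distributions}
\label{sec.2}

Let $d\ge1$ and $\theta=(\theta_0,\ldots,\theta_d)\in\Theta=(0,\infty)^{d+1}$. We
consider two models for an observation $x=(x_0,\ldots,x_d)$.
\begin{itemize}
\item In the {\it Gamma model}, $x_0=1$ is a dummy coordinate, and $x_1,\ldots,x_d$
are independent with $x_l\sim\cG(\theta_l,\theta_0)$. We put
$t_0(x)=-\sum_{l\ge1}x_l$, $t_l(x)=\log x_l$ for $l\ge1$, and $\tau=\theta_0$.
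\item In the {\it Dirichlet model}, $x$ has density proportional to
$\prod_{l=0}^dx_l^{\theta_l-1}$ on the simplex $\{x_l>0,\ \sum_lx_l=1\}$. We put
$t_l(x)=\log x_l$ for all $l$, and $\tau=\sum_l\theta_l$.
\end{itemize}
For $d=1$ these are the Gamma law with $(\theta_1,\theta_0)=(\alpha,\lambda)$ and the
Beta law with $(\theta_1,\theta_0)=(\alpha,\beta)$. For $d>1$, the partial sums in the
first model follow the multivariate Gamma law of Mathai and Moschopoulos (1992).

Let $X_i=(X_{i0},\ldots,X_{id})$, $i=1,\ldots,n$, be a random sample, where $n\ge2$.
Both models are exponential families with natural parameter $\theta$. The statistic
$T=\sum_it(X_i)$ is sufficient, and it is complete on every nonempty open subset of
$\Theta$. Let $A_l$ and $G_l$ be the arithmetic and the geometric mean of
$X_{1l},\ldots,X_{nl}$, and set
\[
N=(n-1)d,\qquad \Delta=\sum_{l=0}^d(A_l-G_l),\qquad R_j=\Delta/G_j .
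\]
Note that $\Delta>0$ a.s. The {\it critical exponents} are
\begin{equation}\label{kappa}
\kappa_j(\theta)=\sum_{l\ne j}a_l,\qquad
a_l=\begin{cases}
(n-1)/2,&\text{if $l=0$ in the Gamma model},\\
\min\{n\theta_l,\,(n-1)/2\},&\text{otherwise}.
\end{cases}
\end{equation}

We shall use two coordinate systems. The first is $y_l=\log(x_l/x_0)$,
$l=1,\ldots,d$. The density of $y$ on $\RR^d$ is proportional to
\begin{equation}\label{ydens}
\exp\Big(\sum_{l=1}^d\theta_ly_l-\tau\chi(y)\Big),
\end{equation}
where $\chi(y)=\sum_le^{y_l}$ in the Gamma model and $\chi(y)=\log(1+\sum_le^{y_l})$ in
the Dirichlet model. In both models $\partial\chi/\partial y_l=x_l$, and
(\ref{ydens}) is at most $Ce^{-c|y|}$ for some $c,C>0$ depending on $\theta$.

The second system depends on an index $j\in\{0,\ldots,d\}$, which we now fix. Put
$z=(t_l(x))_{l\ne j}$. Then $z$ ranges over an open set $\Omega\subseteq\RR^d$, and
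$t_j(x)=-\varphi(z)$, as follows. For the Gamma model with $j=0$,
\[
\varphi(z)=\sum_{l\in K}e^{z_l},\qquad K=\{1,\ldots,d\},\qquad\Omega=\RR^d,
\]
and we set $\eps=0$. In the other cases we set $\eps=1$; here $x_j=g(z)$,
$\varphi=-\log g$ and $\Omega=\{g>0\}$, where
\begin{align*}
g(z)&=-z_0-\textstyle\sum_{l\in K}e^{z_l},& K&=\{1,\ldots,d\}\setminus\{j\}
&&\text{(Gamma model, $j\ge1$)},\\
g(z)&=1-\textstyle\sum_{l\in K}e^{z_l},& K&=\{0,\ldots,d\}\setminus\{j\}
&&\text{(Dirichlet model)}.
\end{align*}
In every case $\Omega$ is convex and is preserved when coordinates are decreased,
$\varphi$ is convex and increasing in each coordinate, and the density of $z$ on
$\Omega$ is proportional to
\begin{equation}\label{zdens}
\exp\Big(\sum_{l\ne j}\theta_lz_l-(\theta_j-\eps)\varphi(z)\Big).
\end{equation}
Let $Y_i$ and $Z_i$ be the coordinates of $X_i$ in the two systems, with sample means
$\overline Y$ and $\overline Z$. The central quantity of this section is
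\begin{equation}\label{rho}
\rho_j=\sum_{i=1}^n\varphi(Z_i)-n\varphi(\overline Z)
=\begin{cases}nR_j,&\eps=0,\\ n\log(1+R_j),&\eps=1.\end{cases}
\end{equation}
For $\eps=1$ the last equality follows from $g(\overline Z)=\Delta+G_j$. We have
$\rho_j=\varrho(T)$, where $\varrho(t)=-t_j-n\varphi\big((t_l/n)_{l\ne j}\big)$.

\begin{defi}
Let $O\subseteq\Theta$ be open and nonempty. A statistic $V$ is {\it unbiased for $h$
on $O$} if $\E_\theta|V|<\infty$ and $\E_\theta V=h(\theta)$ for all $\theta\in O$. As
in Papadatos (2022), we then call $\E(V\,|\,T)$ the UMVUE, whether or not its variance
is finite. By completeness it is a.s.\ unique.
\end{defi}

We begin by finding how often $\rho_j$ is small.

\begin{lem}\label{lem.small}
Fix $\theta\in\Theta$ and write $\kappa_j=\kappa_j(\theta)$.

(a) There is $c>0$ such that $\PP_\theta(\rho_j\le\delta)\ge c\,\delta^{\kappa_j}$ for
all small $\delta>0$.

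(b) If $0\le q<\kappa_j$, then $\E_\theta R_j^{-q}<\infty$ and
$\E_\theta\rho_j^{-q}<\infty$.
\end{lem}

\begin{proof}
In the Dirichlet model we may assume by symmetry that $j=0$. For $1\le l\le d$ put
$b_l=a_l$ if $l\ne j$, and $b_l=(n-1)/2$ if $l=j$. Then $\kappa_j=\sum_{l=1}^db_l$.
Let
\[
u_l=(Y_{il}-\overline Y_l)_{i\le n},\qquad V_l=(e^{Y_{il}})_{i\le n}.
\]
The vector $u_l$ lies in a hyperplane of dimension $n-1$, and
$(\overline Y_l,u_l)_{l\le d}$ are linear coordinates for $(Y_1,\ldots,Y_n)$. Write
$\AM$ and $\GM$ for the arithmetic and geometric mean of the entries of a vector. Then
\begin{align}
R_j&=G_j^{-1}\sum_{l=1}^d\big(\AM(V_l)-\GM(V_l)\big)&&\text{(Gamma model)},\label{RG}\\
R_0&=\GM\Big(1+\sum_{l=1}^dV_l\Big)-1-\sum_{l=1}^d\GM(V_l)
&&\text{(Dirichlet model)}.\label{RD}
\end{align}

(a) Let $I=\{l:b_l<(n-1)/2\}$, so that $j\notin I$ and $b_l=n\theta_l$ for $l\in I$.
For $0<\delta\le1$ consider the event
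\[
\log\delta-1\le Y_{il}\le\log\delta\quad(l\in I,\ i\le n),\qquad
|\overline Y_l|\le1,\ \ |u_l|\le\sqrt\delta\quad(l\notin I).
\]
Its volume is a constant times $\prod_{l\notin I}\delta^{(n-1)/2}$. On this event all
$\chi(Y_i)$ are bounded, so by (\ref{ydens}) the joint density is at least
$c\prod_{l\in I}\delta^{n\theta_l}$. The event thus has probability at least
$c\,\delta^{\kappa_j}$.

On the same event, $\AM(V_l)-\GM(V_l)\le C\delta$ for every $l$. This gives
$R_j\le C'\delta$: in (\ref{RG}) use $G_j\ge e^{-1}$, and in (\ref{RD}) bound the first
geometric mean by the arithmetic mean. Since $\rho_j\le nR_j$, a rescaling of $\delta$
proves (a).

(b) We first show that
\begin{equation}\label{Rlow}
R_j\ge c\,\min\{1,G_l/G_j\}\,\min\{1,|u_l|^2\},\qquad l=1,\ldots,d.
\end{equation}
Put $\omega(x)=e^x-1-x$, and note that $\omega(x)\ge c\min\{1,x^2\}$. In the Gamma model,
(\ref{Rlow}) follows from $A_l-G_l=n^{-1}G_l\sum_i\omega(u_{il})$, where
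$u_{il}=Y_{il}-\overline Y_l$.

In the Dirichlet model let $f(y)=\log(1+e^y)$. Since $|f'''|\le f''$, we have
$f''(y+u)\ge e^{-|u|}f''(y)$, and hence
$f(y+u)-f(y)-uf'(y)\ge f''(y)\,\omega(-|u|)$. The geometric mean is superadditive, so
(\ref{RD}) gives
\begin{align*}
R_0&\ge\GM(1+V_l)-1-\GM(V_l)
=\exp\Big(\frac1n\sum_if(Y_{il})\Big)-\exp f(\overline Y_l)\\
&\ge e^{f(\overline Y_l)}f''(\overline Y_l)\,\frac1n\sum_i\omega(-|u_{il}|).
\end{align*}
Now $e^{f(y)}f''(y)=e^y/(1+e^y)\ge\frac12\min\{1,e^y\}$ and
$e^{\overline Y_l}=G_l/G_0$. This proves (\ref{Rlow}).

Let $q_l=qb_l/\kappa_j$, so that $q_l<b_l$ and $\sum_lq_l=q$. By (\ref{Rlow}),
\[
R_j^{-q}\le C\prod_{1\le l\le d,\ l\ne j}\big(1+(G_j/G_l)^{q_l}\big)\
\prod_{l=1}^d\big(1+|u_l|^{-2q_l}\big).
\]
Expand the first product. Each of its terms, multiplied by the joint density, is a
constant multiple of the joint density at some point of $\Theta$: certain $\theta_l$
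are replaced by $\theta_l-q_l/n>0$, and $\theta_j$ does not decrease. The second
product is integrable at every point of $\Theta$, because (\ref{ydens}) is bounded by
$Ce^{-c|y|}$ and $2q_l<n-1$. Hence $\E_\theta R_j^{-q}<\infty$. Finally,
$n/\rho_j\le1+1/R_j$ by (\ref{rho}).
\end{proof}

The next lemma turns part (a) into an obstruction that applies to all unbiased
estimators.

\begin{lem}\label{lem.nec}
Let $s>0$, $p\ge1$, and $\gamma\in[0,\infty)^{d+1}$ with $\gamma_j>0$. Suppose that $V$
is unbiased for $\langle\gamma,\cdot\rangle^s$ on a neighborhood of $\theta$, and that
$\E_\theta|V|^p<\infty$. Then $sp<\kappa_j(\theta)$.
\end{lem}

\begin{proof}
All expectations are taken at $\theta$. Put $\sigma=\langle\gamma,\theta\rangle$. For
small $h\in\RR^{d+1}$, unbiasedness at $\theta+h$ says that
\[
\E\big[Ve^{\langle h,T\rangle}\big]
=(\sigma+\langle\gamma,h\rangle)^s\,\E e^{\langle h,T\rangle},
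\]
with absolute convergence. Let $W\sim\cG(s,\sigma)$ be independent of the sample. Since
$\E e^{-\langle\gamma,h\rangle W}=\sigma^s(\sigma+\langle\gamma,h\rangle)^{-s}$, we
obtain
$\sigma^{-s}\E[Ve^{\langle h,T-W\gamma\rangle}]=\E e^{\langle h,T\rangle}$ for small
$h$. A finite signed measure whose Laplace transform converges absolutely near the
origin is determined by that transform. Therefore
\[
\PP(T\in B)=\sigma^{-s}\,\E[V;\ T-W\gamma\in B]\qquad\text{for all Borel sets }B.
\]
Take $B=\{t:(t_l/n)_{l\ne j}\in\Omega,\ \varrho(t)\le\delta\}$. The monotonicity of
$\varphi$ gives $\varrho(T-W\gamma)\ge\rho_j+\gamma_jW$. By independence and H\"older's
inequality,
\begin{align*}
\PP(\rho_j\le\delta)
&\le\sigma^{-s}\,\PP(\gamma_jW\le\delta)\ \E[|V|;\ \rho_j\le\delta]\\
&\le C\delta^s\,\big(\E[|V|^p;\ \rho_j\le\delta]\big)^{1/p}\,
\PP(\rho_j\le\delta)^{1-1/p}.
\end{align*}
As $\rho_j>0$ a.s., the last expectation tends to zero with $\delta$. Thus
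$\PP(\rho_j\le\delta)=o(\delta^{sp})$, and Lemma \ref{lem.small}(a) forces
$sp<\kappa_j(\theta)$.
\end{proof}

For the converse we use polar coordinates $Z_i=\bar z+rv_i$. Here $\bar z=\overline Z$,
$r>0$, and $v=(v_1,\ldots,v_n)$ is a unit vector of the $N$-dimensional space
$\{v\in(\RR^d)^n:\sum_iv_i=0\}$. For fixed $(\bar z,v)$, let $[0,r^*)$ be the interval
of those $r\ge0$ for which all $\bar z+rv_i$ lie in $\Omega$, and put
\[
J(r)=\sum_i\varphi(\bar z+rv_i)-n\varphi(\bar z),\qquad
L=2+J(r)+r\max_{i\le n,\ l\in K}|v_{il}|.
\]
An empty maximum is zero. We write $a\lesssim b$ if $a\le L^Cb$, where $C$ does not
depend on $(\bar z,v,r)$. Since $L\ge2$, this notation absorbs constant factors as well
as positive powers of $J$.

\begin{prop}\label{prop.ray}
The map $r\mapsto\rho=J(r)$ is an increasing diffeomorphism of $(0,r^*)$ onto
$(0,\infty)$. The function $H$ defined by
\begin{equation}\label{H}
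H(J(r))=e^{\eps J(r)}\,r^{N-1}/J'(r)
\end{equation}
satisfies, for each fixed $k\ge1$,
\begin{equation}\label{Hbounds}
\rho^k|H^{(k)}(\rho)|\lesssim H(\rho),\qquad
\int_0^\rho H(x)\ud x\lesssim\rho H(\rho).
\end{equation}
\end{prop}

\begin{proof}
Let $\cE=r\,\mathrm d/\mathrm dr$ and $D=\cE J$. With $\omega(x)=e^x-1-x$, define
\[
\omega_i(r)=\sum_{l\in K}c_l\,\omega(rv_{il})\ge0,
\]
where $c_l=e^{\bar z_l}$ if $\eps=0$, and $c_l=e^{\bar z_l}/g(\bar z)$ if $\eps=1$. By
considering $x\to0$ and $x\to\pm\infty$ one sees that
$|(x\,\mathrm d/\mathrm dx)^k\omega(x)|\le C_k(1+|x|)^k\omega(x)$. Hence
\begin{equation}\label{omega}
|\cE^k\omega_i|\lesssim\omega_i,\qquad k\ge0.
\end{equation}
If $\eps=0$, then $J=\sum_i\omega_i$, and we put $\mu=1$. If $\eps=1$, put
\[
\xi_i(r)=\frac{g(\bar z+rv_i)}{g(\bar z)}=1+\eta_ir-\omega_i(r),\qquad
\mu=\max_i\frac1{\xi_i},
\]
where the numbers $\eta_i=\langle\nabla g(\bar z),v_i\rangle/g(\bar z)$ sum to zero. The
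functions $\xi_i$ are positive and concave, and $\sum_i\xi_i=n-\sum_i\omega_i$. In
particular $\xi_i\le n$, $\omega_i\le n$ and $\mu\ge1$. Moreover,
\begin{equation}\label{Jlow}
J=-\sum_i\log\xi_i=\sum_i(\xi_i-1-\log\xi_i)+\sum_i\omega_i
\ge\frac1{2n}\sum_i(\xi_i-1)^2+\sum_i\omega_i .
\end{equation}

In both cases $J(r)>0$ for $r>0$. Indeed, all $\omega_i(r)$ can vanish only in the Gamma
model with $j\ge1$, and then the $\eta_i=-v_{i0}/g(\bar z)$ are not all zero. Since $J$
is convex and $J(0)=0$, we get $D\ge J>0$. Also $J\to\infty$ as $r\to r^*$: if
$r^*=\infty$ this follows from convexity, and otherwise some $\xi_i$ tends to zero. This
proves the first assertion.

We next establish three estimates:
\begin{gather}
|\cE^kD|\lesssim\mu^{k+1}J\qquad(k\ge0),\label{e1}\\
\mu\le n+D,\label{e2}\\
e^{\eps J(r')}/\mu(r')\le n^{n-1}\,e^{\eps J(r)}/\mu(r)\qquad(0<r'\le r).\label{e3}
\end{gather}
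For $\eps=0$ the first follows from (\ref{omega}), and the other two are trivial. Let
$\eps=1$.

By (\ref{Jlow}), $|\xi_i-1|\le\sqrt{2nJ}$ and $\omega_i\le\min\{n,J\}\le\sqrt{nJ}$. So
$|\eta_ir|\lesssim\sqrt J$, and (\ref{omega}) gives $|\cE^k(\xi_i-1)|\lesssim\sqrt J$ for
all $k\ge0$. Consequently $|\cE^k(1/\xi_i)|\lesssim\mu^{k+1}$. Now (\ref{e1}) follows by
applying Leibniz's rule to
\[
D=-\sum_i\frac{\cE\xi_i}{\xi_i}
=\sum_i\frac{(\xi_i-1)\,\cE\xi_i}{\xi_i}+\sum_i\cE\omega_i .
\]
Concavity gives $1=\xi_i(0)\le\xi_i-\cE\xi_i$. Hence
$D\ge\sum_i(1/\xi_i-1)\ge\mu-n$, which is (\ref{e2}). For (\ref{e3}), observe that
$\xi_i(r)\le n\,\xi_i(r')$. This is clear if $\xi_i(r')\ge1$, while if $\xi_i(r')<1$
concavity gives $\xi_i(r)\le\xi_i(r')$. It remains to use
$\mu e^{-J}=\max_i\prod_{i'\ne i}\xi_{i'}$.

From (\ref{e2}) and $J\le D$ we get $\mu J\le(n+J)D$. Together with (\ref{e1}), this
yields
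\begin{equation}\label{e4}
\mu/D\lesssim1/\rho,\qquad|\cE^kD|/D\lesssim\mu^k .
\end{equation}
Since $H=e^{\eps J}r^N/D$ and $\mathrm d/\mathrm d\rho=D^{-1}\cE$,
\[
(\log H)'=\eps+\frac ND-\frac{\cE D}{D^2}.
\]
By induction, the $k$-th derivative of $\log H(\rho)-\eps\rho$ is a linear combination
of terms $D^{-k}\prod_m(\cE^{k_m}D/D)$ with $\sum_mk_m\le k$. By (\ref{e4}) and
$\eps\le L/\rho$, it follows that $|(\log H)^{(k)}|\lesssim\rho^{-k}$ for all $k\ge1$.
This implies the first bound in (\ref{Hbounds}).

For the second bound, (\ref{e3}) and (\ref{e2}) give
\begin{align*}
\int_0^\rho H(x)\ud x&=\int_0^re^{\eps J(t)}t^{N-1}\ud t
\le n^{n-1}\frac{e^{\eps\rho}}{\mu(r)}\int_0^rt^{N-1}\big(n+tJ'(t)\big)\ud t\\
&\le n^{n-1}(n+\rho)\frac{e^{\eps\rho}r^N}{\mu(r)}
=n^{n-1}(n+\rho)\,\frac D\mu\,H(\rho),
\end{align*}
and $D/\mu\lesssim\rho$ by (\ref{e1}) with $k=0$.
\end{proof}

Boundary terms will be handled by the following observation. If $B\in C^1(0,\infty)$,
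then
\begin{equation}\label{parts}
\int_0^\infty\Big(|B'(x)|+\frac{|B(x)|}x\Big)\ud x<\infty
\quad\Longrightarrow\quad\int_0^\infty B'(x)\ud x=0 .
\end{equation}
Indeed, $B$ has limits at $0$ and $\infty$, and the integrability of $B(x)/x$ forces both
to vanish.

\begin{prop}\label{prop.suff}
For each $s\in\RR$ there is a statistic $V_s$ such that $\E_\theta V_s=\theta_j^s$
whenever $s<\kappa_j(\theta)$, and $\E_\theta|V_s|^p<\infty$ whenever $p\ge1$ and
$sp<\kappa_j(\theta)$.
\end{prop}

\begin{proof}
At the observed sample, $J=\rho_j$ and
$L=2+\rho_j+\max_{i,\,l\in K}|\log(X_{il}/G_l)|$. All moments of $X_{il}$ and
$|\log X_{il}|$ are finite, so by (\ref{rho}) all moments of $L$ are finite. By Lemma
\ref{lem.small}(b) and H\"older's inequality,
\begin{equation}\label{mom}
\E_\theta\big[L^C\rho_j^{-q}\big]<\infty\qquad
\text{for all $C\ge0$ and all real $q<\kappa_j(\theta)$}.
\end{equation}
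By (\ref{zdens}) and (\ref{H}), the conditional density of $\rho_j$ given $(\bar z,v)$ is
proportional to $e^{-\theta_j\rho}H(\rho)$, and $H$ does not involve $\theta$.

Fix an integer $m\ge\max\{s+1,1\}$ and define the fractional integral
\[
F(\rho)=\int_0^\rho\frac{(\rho-x)^{m-s-1}}{\Gamma(m-s)}H(x)\ud x
=\frac{\rho^{m-s}}{\Gamma(m-s)}\int_0^1(1-t)^{m-s-1}H(t\rho)\ud t .
\]
The quantity $L$ increases along the ray. So (\ref{Hbounds}) gives
$|\partial_\rho^k[H(t\rho)]|\lesssim\rho^{-k}H(t\rho)$ uniformly in $t\in(0,1)$, with $L$
evaluated at $\rho$. The case $k=1$ shows that $H(t\rho)/H(t\rho')$ is bounded, uniformly
in $t$, for $\rho,\rho'$ in a compact subset of $(0,\infty)$. We may therefore
differentiate under the last integral. Using $(1-t)^{m-s-1}\le1$ and (\ref{Hbounds}), we
obtain
\begin{equation}\label{Fbound}
|F^{(k)}(\rho)|\lesssim\rho^{m-s-k-1}\int_0^\rho H(x)\ud x
\lesssim\rho^{m-k-s}H(\rho),\qquad0\le k\le m.
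\end{equation}
Define $V_s=F^{(m)}(\rho_j)/H(\rho_j)$, with $F$ and $H$ taken on the ray through the
sample. Then $|V_s|\lesssim\rho_j^{-s}$, and (\ref{mom}) proves the claim about moments.

Now let $s<\kappa_j(\theta)$. By (\ref{mom}), for almost every $(\bar z,v)$ the functions
$e^{-\theta_j\rho}H(\rho)$ and $e^{-\theta_j\rho}L^C\rho^{-s}H(\rho)$, $C=1,2,\ldots$,
are integrable on $(0,\infty)$. In view of (\ref{Fbound}) and $\rho\le L$, each function
$e^{-\theta_j\rho}F^{(k)}(\rho)$ with $k\le m$ is integrable, and (\ref{parts}) applies to
it when $k<m$. Hence
\[
\int_0^\infty e^{-\theta_j\rho}F^{(m)}(\rho)\ud\rho
=\theta_j^m\int_0^\infty e^{-\theta_j\rho}F(\rho)\ud\rho
=\theta_j^s\int_0^\infty e^{-\theta_j\rho}H(\rho)\ud\rho,
\]
the last step being Tonelli's theorem. This says that
$\E_\theta(V_s\,|\,\bar z,v)=\theta_j^s$ a.s.
\end{proof}

We can now prove our main result.

\begin{theo}\label{theo.main}
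Consider a sample of size $n\ge2$ from the Gamma or the Dirichlet model, with any
$d\ge1$. Let $j\in\{0,\ldots,d\}$ and $s\in\RR$, and put
$\Theta_{j,s}=\{\theta\in\Theta:s<\kappa_j(\theta)\}$, with $\kappa_j$ as in
(\ref{kappa}).

(a) The function $\theta_j^s$ has an unbiased estimator on a nonempty open set
$O\subseteq\Theta$ if and only if $O\subseteq\Theta_{j,s}$. One statistic $U_{j,s}$ is
the UMVUE on all such sets.

(b) For $\theta\in\Theta_{j,s}$ and $p\ge1$,
\[
\E_\theta|U_{j,s}|^p<\infty\quad\Longleftrightarrow\quad sp<\kappa_j(\theta).
\]
If $sp\ge\kappa_j(\theta)$, then every estimator that is unbiased on a neighborhood of
$\theta$ has an infinite $p$-th absolute moment at $\theta$.
\end{theo}

\begin{proof}
The set $\Theta_{j,s}$ is open. If it is nonempty, put $U_{j,s}=\E(V_s\,|\,T)$, which is
a statistic by sufficiency. By Proposition \ref{prop.suff} and Jensen's inequality, it is
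unbiased on $\Theta_{j,s}$ and has a finite $p$-th moment when $sp<\kappa_j(\theta)$. By
completeness it is the UMVUE on each nonempty open subset of $\Theta_{j,s}$.

For $s\le0$ nothing remains to be shown, since $\kappa_j>0$. For $s>0$, apply Lemma
\ref{lem.nec} with $\gamma$ the $j$-th unit vector. The case $p=1$ gives necessity in
(a), and general $p$ gives the rest of (b).
\end{proof}

For the ordinary Gamma law, $\kappa_1=(n-1)/2$ and $\kappa_0=\min\{n\alpha,(n-1)/2\}$.
This gives the following corollary. The thresholds $n\ge4$ and $n\ge6$ of Papadatos
(2022) are its cases $(s,p)=(1,1)$ and $(1,2)$.

\begin{cor}\label{cor.gamma}
For a sample from $\cG(\alpha,\lambda)$, the UMVUE of $\alpha^s$ exists if and only if
$n>2s+1$. Its moment of order $p\ge1$ is finite if and only if $n>2sp+1$. The same
statements hold for $\lambda^s$, with the additional conditions $n\alpha>s$ and
$n\alpha>sp$, respectively.
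\end{cor}

\begin{cor}\label{cor.beta}
(a) For no sample size does a positive power of a Beta or Dirichlet parameter have an
unbiased estimator on the whole parameter space.

(b) The Beta parameter $\alpha$ has an unbiased estimator on a nonempty open set $O$ if
and only if $n\ge4$ and $\beta>1/n$ throughout $O$. Its UMVUE has finite variance at
$(\alpha,\beta)$ if and only if $n\ge6$ and $\beta>2/n$. The same holds for
$\alpha+\beta$, with $\min\{\alpha,\beta\}$ in place of $\beta$.

(c) A Dirichlet parameter $\theta_j$ has an unbiased estimator on some nonempty open set
if and only if $(n-1)d\ge3$, and one of finite variance on some such set if and only if
$(n-1)d\ge5$. For $n\ge4$ the largest open set of the first kind is
$\{n(\tau-\theta_j)>1\}$. For $n\ge6$ the largest of the second kind is
$\{n(\tau-\theta_j)>2\}$.
\end{cor}

\begin{proof}
Part (a) follows from $\inf_\Theta\kappa_j=0$; an estimator for $n=1$ would also be one
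for $n=2$. In (b), the exponent of $\alpha$ is $\min\{n\beta,(n-1)/2\}$. For
$\alpha+\beta$, sufficiency follows by adding the two UMVUEs, and necessity follows from
Lemma \ref{lem.nec} with $\gamma=(1,1)$ and $j=0,1$. For (c), note that
$\max_\Theta\kappa_j=(n-1)d/2$. Also, when $(n-1)/2>p$, the inequality $\kappa_j>p$ is
equivalent to $n\sum_{l\ne j}\theta_l>p$.
\end{proof}

For the Gamma shape we can also determine the exact range of the moments.

\begin{theo}\label{theo.risk}
Consider a sample of size $n\ge2$ from $\cG(\alpha,\lambda)$. Let $s<(n-1)/2$, and let
$U_s$ be the UMVUE of $\alpha^s$. Then $U_s>0$ a.s., and
$\E_\alpha\Lambda(U_s/\alpha^s)$ is nondecreasing in $\alpha$ for every convex function
$\Lambda$ on $(0,\infty)$. If $p\ge1$ and $sp<(n-1)/2$, then
\[
M(n-1)\le\E_\alpha(U_s/\alpha^s)^p\le M\Big(\frac{n-1}2\Big),\qquad
M(\nu)=\frac{\Gamma(\nu)^{p-1}\,\Gamma(\nu-sp)}{\Gamma(\nu-s)^p}.
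\]
The two bounds are the limits as $\alpha\to0$ and $\alpha\to\infty$, respectively. In
particular, for $n\ge6$ the UMVUE of $\alpha$ satisfies
\begin{equation}\label{varbounds}
\frac{\alpha^2}{n-3}\le\Var_\alpha U_1\le\frac{2\alpha^2}{n-5},\qquad\alpha>0,
\end{equation}
and neither constant can be improved.
\end{theo}

\begin{proof}
Put $\rho=\rho_1=n\log(A_1/G_1)$ and $\nu_0=(n-1)/2$. We use two known facts. First,
$e^{-\rho}$ is distributed as a product of independent Beta variables with parameters
$(\alpha,i/n)$, $i=1,\ldots,n-1$ (Glaser, 1976). In particular, the density of $\rho$ is
proportional to $e^{-\alpha\rho}$ times a fixed function. Second, the UMVUE on
$(0,\infty)^2$ of a function of $\alpha$ depends on the data only through $\rho$
(Papadatos, 2022, Proposition 2.2).

If $B$ is a Beta variable with parameters $(\alpha,b)$, then
\[
\log\E B^t=-\int_0^\infty(1-e^{-tx})\,e^{-\alpha x}\,
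\frac{1-e^{-bx}}{1-e^{-x}}\,\frac{\mathrm dx}x,\qquad t\ge0.
\]
To check this, differentiate in $t$ and use Gauss's integral for the digamma function.
It follows that
\begin{equation}\label{levy}
\log\E_\alpha e^{-t\alpha\rho}
=-\int_0^\infty(1-e^{-tx})\,e^{-x}\,k(x/\alpha)\,\frac{\mathrm dx}x,\qquad
k(x)=\sum_{i=1}^{n-1}\frac{1-e^{-ix/n}}{1-e^{-x}}.
\end{equation}
The $i$-th term of $k(x)$ is the slope of the chord of the concave function
$w\mapsto w^{i/n}$ over $[e^{-x},1]$. So it increases from $i/n$ to $1$, and $k$ increases
from $\nu_0$ to $2\nu_0$.

If $k$ is replaced by a constant $\nu$, then (\ref{levy}) describes the law $\cG(\nu,1)$,
whose density we denote by $f_\nu$. Hence $\alpha\rho$ has the law of $S+W_\alpha$, where
$S\sim\cG(\nu_0,1)$ and $W_\alpha\ge0$ is an independent infinitely divisible variable
without drift and with L\'evy density $e^{-x}(k(x/\alpha)-\nu_0)/x$. For $\alpha<\alpha'$
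we may take $W_\alpha=W_{\alpha'}+W'$, with $W'$ independent of $(S,W_{\alpha'})$. By
dominated convergence, the law $\pi_\alpha$ of $W_\alpha$ tends weakly to $\cG(\nu_0,1)$
as $\alpha\to0$, and to the point mass at zero as $\alpha\to\infty$.

Let $\zeta_\nu(x)=f_{\nu-s}(x)/f_\nu(x)=\Gamma(\nu)x^{-s}/\Gamma(\nu-s)$. For $t\ge0$,
\begin{align*}
\E_\alpha\big[\alpha^{-s}U_s\,e^{-t\alpha\rho}\big]
&=(1+t)^s\,\E_\alpha e^{-t\alpha\rho},\\
\E\big[\zeta_{\nu_0}(S)\,e^{-t(S+W_\alpha)}\big]&=(1+t)^s\,\E e^{-t(S+W_\alpha)}.
\end{align*}
The first identity is unbiasedness at $\alpha(1+t)$, and the second is a direct
calculation. By uniqueness of Laplace transforms, if we realize $\alpha\rho$ as
$S+W_\alpha$, then
\begin{equation}\label{proj}
\alpha^{-s}U_s=\E\big(\zeta_{\nu_0}(S)\,\big|\,S+W_\alpha\big)
=\frac{f_{\nu_0-s}*\pi_\alpha}{f_{\nu_0}*\pi_\alpha}(S+W_\alpha).
\end{equation}
This is positive. For $\alpha<\alpha'$, conditioning first on $(S+W_{\alpha'},W')$ shows
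that the variable (\ref{proj}) at $\alpha$ is a conditional expectation of the one at
$\alpha'$. Jensen's inequality gives the asserted monotonicity.

It remains to find the limits. Let $\nu=2\nu_0$ if $\alpha\to0$, and $\nu=\nu_0$ if
$\alpha\to\infty$. Convolving a fixed density with weakly convergent probability measures
gives convergence in $L^1$. So the numerator and denominator in (\ref{proj}) tend in $L^1$
to $f_{\nu-s}$ and $f_\nu$. Passing to a.e.\ convergent subsequences and using $f_\nu>0$,
we see that $\alpha^{-s}U_s$ converges in distribution to $\zeta_\nu(S_\nu)$, where
$S_\nu\sim\cG(\nu,1)$.

If $sp<\nu_0$, then $\zeta_{\nu_0}(S)\in L^p$, so the $p$-th powers of the conditional
expectations (\ref{proj}) are uniformly integrable. Therefore
$\E_\alpha(U_s/\alpha^s)^p\to\E\zeta_\nu(S_\nu)^p=M(\nu)$, and the bounds follow from
monotonicity. For $s=1$ and $p=2$ we have $M(\nu)-1=1/(\nu-2)$, which gives
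(\ref{varbounds}).
\end{proof}

\section{Closed form unbiased estimators}
\label{sec.3}

We keep both models and the notation of Section \ref{sec.2}. Put
$w_{il}=\log(X_{il}/G_l)$. Let $m_i=0$ in the Gamma model and
$m_i=\sum_{l=0}^dX_{il}w_{il}$ in the Dirichlet model, and define
\[
D_n=\sum_{i,l}X_{il}w_{il},\qquad
Q_n=\sum_{i,l}X_{il}(w_{il}-m_i)^2,\qquad
C_{nj}=\frac1n\sum_iX_{ij}(w_{ij}-m_i).
\]
The known Ye--Chen-type, or score-adjusted, estimator is
$\widehat\theta_j=ndA_j/D_n$. For $d=1$ it is the Gamma estimator of Ye and Chen (2017)
or the Beta estimator of Tamae {\it et al.}\ (2020) and Papadatos (2022). For $d>1$ it is
due to Oikonomidis and Trevezas (2023). We propose
\begin{equation}\label{closed}
\widetilde\theta_j=A_j\Big(\frac{N-1}{D_n}-\frac{Q_n}{D_n^2}\Big)+\frac{C_{nj}}{D_n},
\qquad j=0,\ldots,d.
\end{equation}

For an ordinary Gamma sample $X_1,\ldots,X_n$, let $u_i$ be the values $\log X_i$ centered
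at their mean. Then (\ref{closed}) reads
\[
\widetilde\lambda=\frac{n-2}{\sum X_iu_i}-\frac{\sum X_iu_i^2}{(\sum X_iu_i)^2},\qquad
\widetilde\alpha=\overline X\,\widetilde\lambda+\frac1n .
\]
For a Beta sample, let $u_i$ be the centered values of $\log(X_i/(1-X_i))$. Then
\[
\widetilde\tau=\frac{n-2}{\sum X_iu_i}-\frac{\sum X_i(1-X_i)u_i^2}{(\sum X_iu_i)^2},\qquad
\widetilde\alpha=\overline X\,\widetilde\tau+\frac{\sum X_i(1-X_i)u_i}{n\sum X_iu_i},\qquad
\widetilde\beta=\widetilde\tau-\widetilde\alpha .
\]

\begin{theo}\label{theo.closed}
(a) If $\kappa_j(\theta)>1$, then $\E_\theta\widetilde\theta_j=\theta_j$, and for $p\ge1$
we have $\E_\theta|\widetilde\theta_j|^p<\infty$ if and only if $p<\kappa_j(\theta)$. Thus
$\widetilde\theta_j$ is unbiased on every open set on which $\theta_j$ has an unbiased
estimator, and it has the same finite moments as the UMVUE.

(b) For every $\theta\in\Theta$, $\widetilde\theta_j-\widehat\theta_j=O(1/n)$ a.s.\ as
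$n\to\infty$. In particular, $\sqrt n(\widetilde\theta-\theta)$ and
$\sqrt n(\widehat\theta-\theta)$ have the same limiting distribution.
\end{theo}

\begin{proof}
(a) We first bound the estimator. Let $w^*=\max_{i,l}|w_{il}|$. Since
$\sum_iw_{il}=0$ and $we^w\ge e^w-1$,
\[
D_n=\sum_{i,l}G_l\,w_{il}(e^{w_{il}}-1)\qquad\text{and}\qquad
D_n\ge\sum_{i,l}G_l(e^{w_{il}}-1)=n\Delta .
\]
As $A_j\le G_j+\Delta$, the second relation gives $A_j/D_n\le(1+1/R_j)/n$. The first
relation and the inequality $w^2e^w\le(1+|w|)\,w(e^w-1)$ give
\[
Q_n\le\sum_{i,l}X_{il}w_{il}^2\le(1+w^*)D_n .
\]
Also $|C_{nj}|\le2w^*A_j$. Hence
\[
|\widetilde\theta_j|\le(N+3w^*)\frac{A_j}{D_n}\le\frac{N+3w^*}n\Big(1+\frac1{R_j}\Big).
\]
All moments of $w^*$ are finite. By Lemma \ref{lem.small}(b) and H\"older's inequality,
$A_j/D_n$ and $\widetilde\theta_j$ have finite $p$-th moments for $p<\kappa_j(\theta)$. In
particular both are integrable.

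Now use polar coordinates in the $y$-system: $Y_i=\overline Y+rv_i$, with $\sum_iv_i=0$
and $|v|=1$. By (\ref{ydens}), the conditional density of $r$ given $(\overline Y,v)$ is
proportional to $r^{N-1}e^{-\tau\Phi(r)}$ on $(0,\infty)$, where
$\Phi(r)=\sum_i\chi(\overline Y+rv_i)$. Put $v_{i0}=0$, so that
$rv_{il}=w_{il}-w_{i0}$ for all $l$, and let $\cE=r\,\mathrm d/\mathrm dr$. In both
models,
\[
\cE\Phi=\sum_{i,l}X_{il}\,rv_{il}=D_n,\qquad\cE X_{il}=X_{il}(w_{il}-m_i).
\]
It follows that $\cE A_j=C_{nj}$ and
\[
\cE D_n=D_n+\sum_{i,l}X_{il}(w_{il}-m_i)(w_{il}-w_{i0})=D_n+Q_n .
\]
For the last equality, use $w_{i0}=m_i=0$ in the Gamma model and
$\sum_lX_{il}(w_{il}-m_i)=0$ in the Dirichlet model. Therefore the function
$B(r)=r^Ne^{-\tau\Phi(r)}A_j/D_n$ satisfies
\[
B'(r)=r^{N-1}e^{-\tau\Phi(r)}\big(\widetilde\theta_j-\tau A_j\big).
\]
Since $\widetilde\theta_j$, $A_j$ and $A_j/D_n$ are integrable, (\ref{parts}) applies to
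$B$ for almost every $(\overline Y,v)$. We conclude that
$\E_\theta\widetilde\theta_j=\tau\,\E_\theta A_j=\theta_j$. The remaining assertions of
(a) follow from Theorem \ref{theo.main}.

(b) We have
\[
\widetilde\theta_j-\widehat\theta_j
=\frac{C_{nj}-(d+1)A_j}{D_n}-\frac{A_jQ_n}{D_n^2}.
\]
By the strong law of large numbers, $D_n/n\to\sum_l\Cov(X_{1l},\log X_{1l})=d/\tau>0$
a.s., while $A_j$ and $n^{-1}\sum_{i,l}X_{il}w_{il}^2$ converge a.s.\ to finite limits.
Hence $Q_n/n$ is a.s.\ bounded. So is $C_{nj}$, because $C_{nj}^2\le A_jQ_n/n$ by the
Cauchy--Schwarz inequality. This proves (b).
\end{proof}

\begin{rem}
(a) On $\{\kappa_j>1\}$ the UMVUE of $\theta_j$ is $\E(\widetilde\theta_j\,|\,T)$. In
particular, Papadatos's estimator of the Gamma shape, which he expressed through a
recursively defined power series, is the Rao--Blackwellization of $\widetilde\alpha$.

(b) By Theorem \ref{theo.closed}(b), the efficiency calculations for $\widehat\theta$
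apply unchanged to $\widetilde\theta$. For the Gamma law, the numerical work of Papadatos
(2022) puts the asymptotic efficiency above $92.8\%$ for $\alpha$ and above $96.4\%$ for
$\lambda$. His Table 1 covers the Beta law.

(c) Formula (\ref{closed}) is defined a.s.\ for all $n\ge2$. We make no claim that it is
always positive, or that its mean squared error is smaller than that of biased estimators.
\end{rem}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bhagwat, P.\ and Marchand, E.\ (2025). Unbiased estimation in one-parameter
exponential families for the inverse of the natural parameter with extensions.
arXiv:2507.15077.
\item Blachman, N.M.\ (1965). The convolution inequality for entropy powers.
{\it IEEE Trans.\ Inform.\ Theory} {\bf 11}, 267--271.
\item Chen, P.\ and Xiao, X.\ (2022). Novel closed-form point estimators for the beta
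distribution. arXiv:2210.05536.
\item Glaser, R.E.\ (1976). The ratio of the geometric mean to the arithmetic mean for a
random sample from a gamma distribution. {\it J.\ Amer.\ Statist.\ Assoc.} {\bf 71},
480--487.
\item Hudson, H.M.\ (1978). A natural identity for exponential families with applications
in multiparameter estimation. {\it Ann.\ Statist.} {\bf 6}, 473--484.
\item Louzada, F., Ramos, P.L.\ and Ramos, E.\ (2019). A note on bias of closed-form
estimators for the gamma distribution derived from likelihood equations.
{\it Amer.\ Statist.} {\bf 73}, 195--199.
\item Mathai, A.M.\ and Moschopoulos, P.G.\ (1992). A form of multivariate gamma
distribution. {\it Ann.\ Inst.\ Statist.\ Math.} {\bf 44}, 97--106.
\item Oikonomidis, I.\ and Trevezas, S.\ (2023). Moment-type estimators for the Dirichlet
and the multivariate Gamma distributions. arXiv:2311.15025.
\item Oikonomidis, I.\ and Trevezas, S.\ (2026). Asymptotic efficiency comparison of
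explicit Dirichlet shape estimators. arXiv:2611.26124.
\item Papadatos, N.\ (2022). On point estimators for Gamma and Beta distributions.
arXiv:2205.10799.
\item Stam, A.J.\ (1959). Some inequalities satisfied by the quantities of information of
Fisher and Shannon. {\it Inform.\ Control} {\bf 2}, 101--112.
\item Tamae, H., Irie, K.\ and Kubokawa, T.\ (2020). A score-adjusted approach to
closed-form estimators for the gamma and beta distributions.
{\it Jpn.\ J.\ Stat.\ Data Sci.} {\bf 3}, 543--561.
\item Washio, Y., Morimoto, H.\ and Ikeda, N.\ (1956). Unbiased estimation based on
sufficient statistics. {\it Bull.\ Math.\ Statist.} {\bf 6}, 69--93.
\item Wiens, D.P., Cheng, J.\ and Beaulieu, N.C.\ (2003). A class of method of moments
estimators for the two-parameter gamma family. {\it Pakistan J.\ Statist.} {\bf 19},
129--141.
\item Ye, Z.-S.\ and Chen, N.\ (2017). Closed-form estimators for the gamma distribution
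derived from likelihood equations. {\it Amer.\ Statist.} {\bf 71}, 177--181.
\end{list}}

\end{document}
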